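# An Asymptotic Solution of the Pricing and Empty Container Repositioning Problem with Multi-Period Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Lee and Lee (2020) formulate joint pricing and empty container repositioning between two depots as a dynamic program whose dimension grows with the transit time. We solve the exact model, on any strongly connected network, up to an error of second order in the demand volatility $\sigma$. We consider long-run average profit with stationary, smooth data and bounded additive noise. We assume a nondegenerate fluid solution that keeps the whole fleet at sea, and under which leftover containers at deficit ports are cheaper to hold than to ship.

The optimal profit is $\Pi-K_1\sigma-K_2\sigma^{3/2}+O(\sigma^2)$, with explicit coefficients. For independent demands, $K_2$ is positive exactly when the transit times of the network's cycles have a common divisor greater than one. An explicit policy, which weights in-transit containers by cotangents, attains this profit. With volumes of order $n$ and noise of order $\sqrt n$, its optimality gap per period is $O(1)$. On a single loop, this bound does not depend on the transit times. In contrast, for even transit times and a fleet matched to the static flow, the three-state approximation of Lu et al. has a gap of order at least $n^{5/8}$.

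**Key words:** Empty container repositioning; dynamic pricing; transit times; bounded optimality gap; duality.

## 1 Introduction

At any moment, a large share of an ocean liner's containers is at sea. A freight rate quoted today determines how many containers leave a port, and hence how many come back one round trip later. A good pricing and repositioning policy must therefore take account of the load on every vessel.

Lu, Lee and Lee (2020) capture this in a two-depot model with leasing, storage and repositioning costs. With a transit time of $L$ periods, their dynamic program has $2L+1$ state variables. They replace the in-transit loads by constants and characterize the optimal policy of the resulting three-state model. They test this policy numerically for $L=2$ and $L=3$. They leave open how to bound the optimal profit for $L\ge4$ and how to treat more than two ports.

In this paper, we analyze the exact model on a general network when demand noise is small relative to demand. Under the stationarity, smoothness and nondegeneracy assumptions of Section 3, we obtain four results.

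1. We determine the optimal average profit up to $O(\sigma^2)$. After the fluid profit comes a newsvendor cost for only one period of demand. The next term has order $\sigma^{3/2}$ and depends on the greatest common divisor of the cycle lengths.
2. We give an explicit policy with optimality gap $O(\sigma^2)$. On a single loop with any number of ports, the bound is uniform in the transit times, provided the margins in the assumptions are held fixed.
3. Every policy this accurate charges nearly the same prices as ours. When $K_2>0$, these prices fluctuate on the scale $\sigma^{3/4}$, which exceeds the scale of the noise.
4. For even $L$ and a fleet matched to the static flow, these fluctuations make the three-state approximation lose at least order $\sigma^{3/4}$ per period.

Section 2 discusses related work and Section 3 states the model. Section 4 presents the policy and the main theorem, and Section 5 gives the matching upper bound. Section 6 examines the three-state approximation, Section 7 gives two extensions, and Section 8 concludes. Proofs are in the appendices.

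## 2 Literature Review

Song (2007) and Ng et al. (2012) characterize optimal repositioning between two depots when demand is exogenous and transit is short. Zhou and Lee (2009) study pricing with deterministic demand. The closest work is Lu et al. (2020), whose cost structure and order of events we adopt. We know of no earlier performance guarantee for their model with $L\ge2$.

A related literature prices vehicles and other reusable resources. Banerjee et al. (2022) and Benjaafar and Shen (2023) prove multiplicative guarantees for static prices in closed networks, and Elmachtoub and Shi (2026) obtain the tight one. Chen et al. (2024) improve on static prices under deterministic travel times. For one resource with capacity $n$ and smooth revenue, Balseiro et al. (2023) show that stock-dependent prices lose about $n^{1/3}$ against the fluid bound. These models have lost sales rather than leasing, so their rates are not directly comparable with ours. In our model the optimal policy itself loses order $\sqrt n$ against the fluid bound, so a bounded gap requires a much sharper benchmark.

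Several of our tools have precedents. Fractional powers arise in cheap linear-quadratic control (Kwakernaak and Sivan, 1972). The square root of a discrete Laplacian appears in the optimal control of vehicle strings (Melzer and Kuo, 1971; Bamieh et al., 2002). Our covariance estimate uses the identity behind relaxed Gibbs sampling (Adler, 1981). Our upper bound uses random Lagrange multipliers, in the spirit of Rockafellar and Wets (1976) and Brown and Smith (2014), and we make them feasible with the formula of McShane (1934).

## 3 The Model

Ports $i$ and lanes $e$ form a strongly connected directed graph. Lane $e$ runs from port $e^-$ to port $e^+$ in $L_e\ge1$ periods.

In period $t$, the liner first sets prices, or equivalently expected demands $\lambda_{e,t}$, each in a compact interval of positive numbers. Demand $\lambda_{e,t}+\sigma\xi_{e,t}$ is then observed and must be served. Finally, the liner loads $u_{e,t}\ge0$ empty containers. The vectors $\xi_t$ are i.i.d. with mean zero and $|\xi_{e,t}|\le1$. Their components may be dependent. Let $\mathcal F_t$ be the information at the end of period $t$.

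The load is $S_{e,t}=\lambda_{e,t}+\sigma\xi_{e,t}+u_{e,t}$, and the inventory after departures is
$$I_{i,t}=I_{i,t-1}+\sum_{e^+=i}S_{e,t-L_e}-\sum_{e^-=i}S_{e,t}.\tag{1}$$
Negative inventory represents leased containers. The liner owns $N$ containers, so
$$\sum_iI_{i,t}+\sum_e\sum_{l=0}^{L_e-1}S_{e,t-l}=N.\tag{2}$$

Let $R_e$ be the expected net revenue and $c_e>0$ the unit repositioning cost. Let $G_i(x)=h_ix^++b_ix^-$, with $h_i,b_i>0$, be the storage and leasing cost. From a given initial state, a policy $\pi$ earns
$$J_T(\pi)=\mathbb E\sum_{t=1}^T\Big[\sum_e\big(R_e(\lambda_{e,t})-c_eu_{e,t}\big)-\sum_iG_i(I_{i,t})\Big].$$
Put $J_T^*=\sup_\pi J_T(\pi)$. With two ports, this is the stationary undiscounted model of Lu et al., apart from conventions for the first and last periods.

Our assumptions involve a margin $\delta>0$.

**Assumption 1.** *Each $R_e$ is three times continuously differentiable, with $-1/\delta\le R_e''\le-\delta$ and $|R_e'''|\le1/\delta$. Also $h_i,b_i\le1/\delta$.*

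A *circulation* is a real vector on the lanes with equal inflow and outflow at every port. The next assumption is a strict form of the optimality conditions of the fluid problem, in which $\sigma=0$.

**Assumption 2.** *There exist $\bar\lambda$, $\bar u\ge0$, port values $v_i$ and a fleet price $\mu$ with the following properties. Write $w_e=v_{e^-}-v_{e^+}+\mu L_e$ and $\tilde c_e=c_e+w_e$. Let $\mathcal E_0=\{e:\bar u_e>0\}$, and let $\mathcal V_0$ be the set of ports that no lane of $\mathcal E_0$ leaves.*

*(i) $\bar S=\bar\lambda+\bar u$ is a circulation, and $\sum_eL_e\bar S_e=N$.*

*(ii) $R_e'(\bar\lambda_e)=w_e$, and $\bar\lambda_e$ is at least $\delta$ from both ends of its interval.*

*(iii) $-h_i+\delta\le\mu\le b_i-\delta$ for all $i$.*

*(iv) On $\mathcal E_0$, $\tilde c_e=0$ and $\bar u_e\ge\delta$. Off $\mathcal E_0$, $\tilde c_e\ge\delta$. If $e^-\in\mathcal V_0$, then $\tilde c_e\ge h_{e^-}+\mu+\delta$.*

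*(v) Every circulation $s$ supported on $\mathcal E_0$ has $\sum_eL_es_e=0$.*

The fluid profit is $\Pi=\sum_e(R_e(\bar\lambda_e)-c_e\bar u_e)$. We call the ports in $\mathcal V_0$ *deficit ports* and the others *surplus ports*.

Part (iii) holds if the fleet is optimally sized for an ownership cost below the leasing rates, since $\mu$ then equals that cost. The last inequality in (iv) says that a leftover container at a deficit port is cheaper to hold than to ship. Part (v) holds whenever $\mathcal E_0$ is a forest. It excludes directed cycles in $\mathcal E_0$, so $\mathcal V_0$ is nonempty.

Let $\zeta_{i,t}=\sum_{e^-=i}\xi_{e,t}$ and $\tilde G_i(x)=G_i(x)+\mu x$. Define the newsvendor cost $g_i(z)=\mathbb E\,\tilde G_i(z-\zeta_{i,t})$.

**Assumption 3.** *For each $i\in\mathcal V_0$, there is $z_i$ with $\mathbb P(\zeta_{i,t}\le z_i)=(b_i-\mu)/(b_i+h_i)$. On $[z_i-\delta,z_i+\delta]$, $\zeta_{i,t}$ has a density $f_i$ of $C^2$ norm at most $1/\delta$, and $f_i(z_i)\ge\delta$.*

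Thus $z_i$ minimizes $g_i$. The relevant curvatures are
$$a_e=-\tfrac12R_e''(\bar\lambda_e),\qquad q_i=\tfrac12g_i''(z_i)=\tfrac12(h_i+b_i)f_i(z_i).$$

Let $D$ be the greatest common divisor of the total transit times of the directed cycles. Decrease $\delta$, if necessary, so that $L_e\le D/\delta$ for all $e$.

**Constants.** The symbols $C$, $M$, $\sigma_0$ and $O(\cdot)$ refer to constants that depend only on $\delta$, the graph and the law of $\xi_t$. The symbol $C_*$ may depend on everything except $T$ and the policy.

Suppose the lanes are origin–destination pairs served by one loop, each taking less than a round trip. Then $D$ is a multiple of the round-trip time, so $L_e\le D$. Our constants are therefore independent of the transit times on such routes.

## 4 The Cotangent Policy

### 4.1 Cohorts

Fix a reference port. Let $\phi_i\in\{0,\dots,D-1\}$ be the transit time, modulo $D$, of any directed path from that port to $i$. Then
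$$\ell_e=(\phi_{e^-}+L_e-\phi_{e^+})/D$$
is a nonnegative integer.

Assign a voyage that leaves port $i$ in period $t$ to *cohort* $t-\phi_i\in\mathbb Z_D$. Assign the inventory $I_{i,t}$ to cohort $t+1-\phi_i$. A container that never waits stays in one cohort, however it is routed. Containers pass between cohorts only through storage or leasing.

Define
$$A=\min\Big\{\sum_{e\notin\mathcal E_0}a_es_e^2:\ s\text{ a circulation},\ \sum_eL_es_e=D\Big\},\qquad Q=\Big(\sum_{i\in\mathcal V_0}\frac1{q_i}\Big)^{-1}.\tag{3}$$
From now on, $s$ is the minimizer of least Euclidean norm. It describes the cheapest way to employ one more container in a cohort. Assumption 2(v) gives $A>0$.

The *nominal state* has inventory $I_i^\circ=\sigma z_i$ at deficit ports and $I_i^\circ=0$ at surplus ports. Its loads are $S_e^\circ=\bar S_e-s_e\sum_iI_i^\circ/D$. This state satisfies (1) and (2). Write $\tilde I=I-I^\circ$ and $\tilde S=S-S^\circ$.

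The *surplus* $W_t(k)$ of cohort $k$ is the sum of these deviations over its inventories and its voyages at sea at the end of period $t$.

### 4.2 The Policy

Define on $\mathbb Z_D$
$$H(j)=\frac1D\cot\frac{(2j+1)\pi}{2D},\qquad\Lambda(j)=H(j)-H(j-1).$$
The policy summarizes the pipeline by the index
$$\eta_t(k)=\frac1D\sum_{j=1}^D\Big[\cot\frac{(2j-1)\pi}{2D}+m(D-j)\Big]W_t(k+j),\qquad m=\Big(M\sqrt\sigma-\frac\pi D\Big)^+.\tag{4}$$
The correction $m$ is needed only for uniformity in $D$. On any fixed network, $m=0$ for small $\sigma$.

Let $\gamma_i=\sqrt{\sigma AQ}/q_i$ at deficit ports and $\gamma_i=0$ elsewhere. Their sum is $\gamma=\sqrt{\sigma A/Q}$. Let $o_i$ be the number of lanes leaving $i$, and let $o_i^0$ be the number of these in $\mathcal E_0$.

The *cotangent policy* $\pi^c$ acts as follows at port $i$ in period $t$, where $k=t-\phi_i$.

1. Adjust the safety stock by $y_{i,t}=-\gamma_i\eta_{t-1}(k)$.
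2. Plan the load $S_e^\circ+x_{e,t}$ on each outgoing lane, where
$$x_{e,t}=s_eW_{t-1}(k)+\frac{r_{i,t}}{o_i},\qquad r_{i,t}=\tilde I_{i,t-1}+\sum_{e^+=i}\tilde S_{e,t-L_e}-y_{i,t}-W_{t-1}(k)\sum_{e^-=i}s_e.\tag{5}$$
3. If $e\notin\mathcal E_0$, set $\lambda_{e,t}=S_e^\circ+x_{e,t}$ and $u_{e,t}=0$. If $e\in\mathcal E_0$, set $\lambda_{e,t}=\bar\lambda_e$ and $u_{e,t}=S_e^\circ+x_{e,t}-\bar\lambda_e-\sigma\zeta_{i,t}/o_i^0$.

By (1), these decisions give
$$\tilde I_{i,t}=y_{i,t}-\sigma\zeta_{i,t}\quad(i\in\mathcal V_0),\qquad I_{i,t}=0\quad(i\notin\mathcal V_0).\tag{6}$$

If the initial state is not nominal, the policy computes its decisions on a copy of the system started in the nominal state. Each port then has an initial excess, counting inbound loads, and these excesses sum to zero. Strong connectivity provides a nonnegative flow that cancels them. The policy ships this flow as extra empties in period 1. The two systems coincide after $1+\max_eL_e$ periods.

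### 4.3 The Optimal Profit

Define
$$\nu=\sum_{i,j\in\mathcal V_0}\operatorname{Cov}(\zeta_{i,t},\zeta_{j,t})\,\Lambda(\phi_i-\phi_j),\qquad K_1=\sum_{i\in\mathcal V_0}g_i(z_i),\qquad K_2=\nu\sqrt{AQ}.$$

**Theorem 1.** *Under Assumptions 1–3, there are constants $M$, $\sigma_0$ and $C$ such that the following holds for $0<\sigma\le\sigma_0$ and every initial state. The cotangent policy is feasible. Every limit point of $J_T^*/T$, and every limit point of $J_T(\pi^c)/T$, lies within $C\sigma^2$ of*
$$\Pi-K_1\sigma-K_2\sigma^{3/2}.$$

Consider a market of size $n$, with revenues $nR_e(\lambda/n)$, fleet $nN$ and noise $\sqrt n\,\xi_t$. Dividing all quantities by $n$ gives $\sigma=n^{-1/2}$. The optimal profit per period is therefore
$$n\Pi-K_1\sqrt n-K_2\,n^{1/4}+O(1),$$
and the cotangent policy comes within a constant of it.

If demands at different ports are independent, then
$$K_2=\frac2D\cot\Big(\frac\pi{2D}\Big)\sqrt{AQ}\sum_{i\in\mathcal V_0}\operatorname{Var}\zeta_{i,t}.$$
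This is positive exactly when $D\ge2$. For example, two loops through a hub with round trips of 4 and 6 periods incur the third term. Loops of 4 and 7 periods do not.

The exponent $3/2$ has a simple explanation. Noise keeps moving containers between adjacent cohorts. Correcting this at rate $\gamma$ leaves each surplus with variance about $\sigma^2\nu/(2\gamma)$. Each unit of this variance costs $A$ through distorted prices and $Q\gamma^2/\sigma$ through distorted safety stocks. The total is smallest at $\gamma=\sqrt{\sigma A/Q}$.

### 4.4 The Two-Depot System

Let lane $i$ leave port $i$, with transit time $L$ and repositioning cost $c$ in both directions. Suppose lane 1 is the head haul. Then
$$\bar\lambda_1=\frac N{2L}>\bar\lambda_2,\qquad R_2'(\bar\lambda_2)=-c,\qquad\mu=\frac{R_1'(\bar\lambda_1)-c}{2L}.$$
Here $\tilde c_1=2c+2L\mu$. When $\mu\ge0$, the last inequality in Assumption 2(iv) therefore follows from the condition $c>h_1$ of Lu et al. We have $D=2L$, $A=a_1$ and $Q=q_1$, so
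$$K_2=\frac1L\cot\Big(\frac\pi{4L}\Big)\sqrt{a_1q_1}\,\operatorname{Var}\xi_{1,t}.$$
The factor $L^{-1}\cot(\pi/4L)$ rises only from $1$ to $4/\pi$ as $L$ goes from $1$ to infinity.

The policy is also simple. Port 2 charges a constant price and returns every container at once. Let $n_0$ be the stock at port 1 after arrivals, less $\sigma z_1$. Let $n_j$ be the load due at port 1 in $j$ periods, in whichever direction it is now sailing. When $m=0$, port 1 sets
$$\lambda_{1,t}=n_0+\sqrt{\frac{\sigma a_1}{q_1}}\;\frac1{2L}\sum_{j=0}^{2L-1}n_j\cot\frac{(2j-1)\pi}{4L}.$$
An inventory position gives all inbound loads the same weight. Here the weights fall roughly as the inverse of the distance from port 1. Loads about to arrive have positive weight, and loads that have just left have negative weight.

## 5 Upper Bounds

The following theorem compares every policy with the cotangent policy on the same demand noise. It holds for every transit time and requires no computation over the state space. Let $\lambda^c$ denote the pricing decisions of $\pi^c$.

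**Theorem 2.** *Under the conditions of Theorem 1, every horizon $T$ and policy $\pi$ satisfy*
$$J_T(\pi)\le J_T(\pi^c)+C\sigma^2T-\frac\delta4\sum_{t=1}^T\sum_e\mathbb E(\lambda_{e,t}-\lambda_{e,t}^c)^2+C_*\sqrt T.$$

The quadratic term forces all sufficiently good policies to price alike.

**Proposition 1.** *Under the conditions of Theorem 1, suppose that $\limsup_T(J_T^*-J_T(\pi_T))/T=O(\sigma^2)$. Then, for $e\notin\mathcal E_0$, every limit point of $T^{-1}\sum_{t\le T}\mathbb E(\lambda_{e,t}-\bar\lambda_e)^2$ under $\pi_T$ equals*
$$\frac{s_e^2K_2}{2A}\,\sigma^{3/2}+O(\sigma^{7/4}).$$

Hence, when $K_2>0$, an optimally run liner lets its loads vary far more than the demand noise does. Evening them out faster would cost too much in storage and leasing.

## 6 Comparison with the Three-State Approximation

In the system of Section 4.4, Lu et al. approximate each in-transit load by the static flow $\bar\lambda_1$ that solves $R_1'(\bar\lambda_1)=c$. Suppose the fleet exactly supports this flow, so that $N=2L\bar\lambda_1$ and $\mu=0$. Their model then charges $G_i(\hat I_{i,t})$ in place of $G_i(I_{i,t})$, where
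$$\hat I_{i,t}=I_{i,t}+\sum_{l=1}^{L-1}(S_{j,t-l}-\bar\lambda_1),\qquad j\ne i.\tag{7}$$

**Proposition 2.** *In this system, let Assumptions 1–3 hold and let $L$ be even. Let $\pi_T$ be optimal for the approximate model, or within $o(T)$ of optimal. If $\sigma\le1/(CL^4)$, then in the exact model*
$$\liminf_T\frac{J_T^*-J_T(\pi_T)}T\ge\frac{\sigma^{3/4}}C.$$

In a market of size $n$, this gap has order at least $n^{5/8}$. It exceeds the entire cost of uncertainty under the optimal policy, which has order $\sqrt n$. The approximate model has two cohorts, so it lets large and small loads alternate. The real system has $2L$ cohorts and does not return the containers when that pattern needs them. This is consistent with the small percentage gaps that Lu et al. report, since profit has order $n$.

## 7 Extensions

### 7.1 Dependent Demand

Consider two depots with balanced fluid demand, so that $\mathcal E_0=\emptyset$. Theorem 1 applies with
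$$\nu=\frac1L\Big[(\operatorname{Var}\xi_{1,t}+\operatorname{Var}\xi_{2,t})\cot\frac\pi{4L}-2\operatorname{Cov}(\xi_{1,t},\xi_{2,t})\tan\frac\pi{4L}\Big].$$
Lu et al. show that positive dependence raises profit in their approximate model. In the exact model, this benefit first appears at order $\sigma^{3/2}$, and its weight in $\nu$ decays like $L^{-2}$.

### 7.2 Idle or Permanently Leased Containers

The third term disappears when one port keeps a stock or a shortfall of fluid size. Cohorts can then exchange containers there at no extra cost.

**Proposition 3.** *Keep Assumptions 1 and 2, with two changes. In (i), let $\sum_eL_e\bar S_e+\bar I_j=N$ for one port $j$ with $\bar I_j\ne0$. In (iii), require $-h_i\le\mu\le b_i$ for all $i$, and $\tilde G_j(\bar I_j)=0$. Then, as $\sigma\to0$, every limit point of $J_T^*/T$ equals*
$$\Pi-G_j(\bar I_j)-\sigma\sum_{i\in\mathcal V_0\setminus\{j\}}\min_zg_i(z)+O(\sigma^2).$$
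*Here the constant may depend on all data other than $\sigma$.*

## 8 Concluding Remarks

Under the assumptions of Section 3, the exact pricing and repositioning problem has an explicit solution up to $O(\sigma^2)$. Beyond the fluid solution, the pipeline affects profit through the sizes of $D$ cohorts, and a cotangent-weighted index tells the liner how to balance them.

The result is asymptotic. We have not estimated $\sigma_0$ or $C$ numerically, and the constants are uniform in the transit times only while $\max_eL_e/D$ stays bounded. Seasonal demand, degenerate fluid solutions, deficit ports that prefer to ship their leftovers, and competition are not covered.

# Appendices

We write $|\cdot|$ for the Euclidean norm and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The symbol $O_2(x)$ denotes a random variable with $\|\cdot\|_2\le Cx$. The $k$th unit vector is $\mathbf 1_k$, and $\mathbf 1$ is the vector of ones. We take $M\ge1$, and $\sigma$ small enough that $M\sqrt\sigma\le1$ and $\gamma\le1/6$.

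## A Preliminaries

On $\mathbb R^{\mathbb Z_D}$, define the circulant matrices
$$(\nabla f)(k)=f(k+1)-f(k),\quad(\mathsf Hf)(k)=\sum_jH(j)f(k-1-j),\quad(\Lambda f)(k)=\sum_j\Lambda(j)f(k-j).$$
Put $\Gamma=\Lambda+m(\mathrm{Id}-\mathbf 1\mathbf 1^\top/D)$, and let $\Gamma^+$ be its pseudoinverse.

**Lemma A.1.** *(i) $\Lambda$ is the positive semidefinite square root of $\nabla\nabla^\top$.*

*(ii) $\nabla\mathsf H=\Lambda$, $\mathsf H\Lambda=\nabla^\top$, $\mathsf H\mathbf 1=0$ and $\|\mathsf H\|\le1$.*

*(iii) $\Gamma$ has zero row sums, and its off-diagonal entries are at most $-M\sqrt\sigma/D$. Its norm is at most 3 and its absolute row sums are at most 6. On zero-sum vectors, $\Gamma\succeq\Lambda$ and $\Gamma\succeq M\sqrt\sigma\,\mathrm{Id}$.*

*Proof.* The square root of $\nabla\nabla^\top$ has eigenvalues $2\sin(\pi l/D)$ for $0\le l<D$. Its entries are $D^{-1}\sum_l2\sin(\pi l/D)\cos(2\pi lj/D)$. These equal $\Lambda(j)$, because $\sum_l\sin(\pi lp/D)=\cot(\pi p/2D)$ for odd $p$. This proves (i).

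The identity $\nabla\mathsf H=\Lambda$ holds by definition, and $H(-1-j)=-H(j)$ gives $\mathsf H\mathbf 1=0$. On every nonconstant Fourier mode, the eigenvalue of $\mathsf H$ is that of $\Lambda$ divided by that of $\nabla$. With (i), this proves (ii).

Since $\cot'\le-1$ on $(0,\pi)$, we have $\Lambda(j)\le-\pi/D^2$ for $j\ne0$. This gives the off-diagonal bound. Hence $\Gamma-M\sqrt\sigma(\mathrm{Id}-\mathbf 1\mathbf 1^\top/D)$ is a weighted graph Laplacian and is positive semidefinite. The other claims follow from $\|\Lambda\|\le2$ and $0\le m\le1$. $\square$

**Lemma A.2.** *We have $1/C\le A,Q\le C$, $|s|\le C$ and $\sum_e\ell_es_e=1$. There are $\alpha_i\in[2,C]$ such that $\omega_e=\ell_e+\alpha_{e^+}-\alpha_{e^-}$ vanishes on $\mathcal E_0$ and satisfies $A\omega_e=a_es_e$ off $\mathcal E_0$.*

*Proof.* Every circulation $s'$ has $\sum_eL_es_e'=D\sum_e\ell_es_e'$. Since $\ell_e\le1+1/\delta$, there are only finitely many possibilities for $(\ell,\mathcal E_0)$. Assumption 2(v) then gives $|\sum_e\ell_es_e'|\le C\max_{e\notin\mathcal E_0}|s_e'|$. The bounds on $A$, $Q$ and $s$ follow, because $a_e$ and $q_i$ lie in $[1/C,C]$.

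By optimality in (3), the vector with entries $a_es_e\,1\{e\notin\mathcal E_0\}-A\ell_e$ is orthogonal to every circulation. It therefore has the form $A(\alpha_{e^+}-\alpha_{e^-})$. Normalize so that $\min_i\alpha_i=2$. $\square$

## B Technical Lemmas

Run the policy from the nominal state, ignoring for now the constraints on $\lambda$ and $u$. Set the noise and all deviations to zero for $t\le0$. Every deviation is then a linear function of the noise.

Put $k_{i,t}=t-\phi_i$. Record the cumulative transfers between adjacent cohorts in
$$X_t=\sum_{t'\le t}\sum_{i\in\mathcal V_0}\tilde I_{i,t'}\mathbf 1_{k_{i,t'}}.$$
By (1), port $i$ moves $\tilde I_{i,t}$ from cohort $k_{i,t}$ to the next cohort. Thus $W_t=\nabla^\top X_t$.

The cotangent part of (4) is $\mathsf H^\top W_t=\Lambda X_t$. The other part telescopes to $m(X_t(k)-D^{-1}\sum_jX_t(j))$. Hence $\eta_t=\Gamma X_t$, and (6) becomes
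$$X_t=\mathsf T_tX_{t-1}-\sigma\sum_{i\in\mathcal V_0}\zeta_{i,t}\mathbf 1_{k_{i,t}},\qquad\mathsf T_t=\mathrm{Id}-\sum_{i\in\mathcal V_0}\gamma_i\mathbf 1_{k_{i,t}}\mathbf 1_{k_{i,t}}^\top\Gamma.\tag{8}$$
By Lemma A.1(iii), each $\mathsf T_t$ is a stochastic matrix.

Call the variables $W_t(k)$ and $\eta_t(k)$ *slow*. Call a variable *fast* if it is a linear combination of the $\tilde I_{i,t}$ and $\sigma\xi_{e,t}$ whose coefficients are deterministic and have absolute sum at most $C$. Each port changes each coordinate of $X$ once in $D$ periods. Therefore
$$W_t(k)-W_{t'}(k)\ \text{ and }\ \eta_t(k)-\eta_{t'}(k)\ \text{ are fast if }|t-t'|\le CD.\tag{9}$$
We call periods $nD+1,\dots,(n+1)D$ *lap $n$*.

**Lemma B.1.** *Each $r_{i,t}$ is fast, with a constant independent of $M$.*

*Proof.* Fix $k\in\{0,\dots,D-1\}$, and index period $\phi_i+k+nD$ at port $i$ by $(i,n)$. A voyage leaving $(e^-,n)$ arrives at $(e^+,n+\ell_e)$. Write $\approx$ for equality up to a fast term. By (5) and (9),
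$$\tilde S_{e,n'}\approx s_eW_{nD}(k)+r_{e^-,n'}/o_{e^-}\qquad\text{if }|n'-n|\le C.$$
Since $s$ is a circulation and $y_{i,t}$ is fast by (6), the definition of $r$ gives
$$r_{i,n}\approx\sum_{e^+=i}r_{e^-,n-\ell_e}/o_{e^-}.\tag{10}$$

Let $\rho_n$ be the row vector with entries $r_{e^-,n-j}/o_{e^-}$, indexed by $(e,j)$ with $0\le j<\ell_e$. Summing (1) over all $(i,n')$ with $n'\le n$ gives $\sum_e\sum_{j<\ell_e}\tilde S_{e,n-j}\approx W_{nD}(k)$. Since $\sum_e\ell_es_e=1$, it follows that $\rho_n\mathbf 1\approx0$.

The lanes with $\ell_e=0$ contain no directed cycle. So (10) yields $\rho_{n+1}\approx\rho_n\mathsf P$, where $\mathsf P$ is the transition matrix, from $n$ to $n+1$, of a container that chooses outgoing lanes uniformly. Strong connectivity makes $\mathsf P$ irreducible. It is aperiodic because the sums of $\ell_e$ over directed cycles have greatest common divisor one.

Let $p$ be its stationary row vector. Then $\rho_{n+1}\approx\rho_n(\mathsf P-\mathbf 1p)$. The powers of $\mathsf P-\mathbf 1p$ decay geometrically, uniformly over the finitely many possible $\mathsf P$. Since $\rho_n=0$ for very negative $n$, every entry of $\rho_n$ is fast. By (10), so is $r_{i,n}$. $\square$

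**Lemma B.2.** *(i) Let $\boldsymbol\zeta_n$ collect the variables $\zeta_{i,t}$, $i\in\mathcal V_0$, of lap $n\ge0$. Then*
$$X_{(n+1)D}-X_{nD}=-\gamma\Gamma X_{nD}+\gamma^2U\Gamma X_{nD}+\sigma U'\boldsymbol\zeta_n,\tag{11}$$
*where the deterministic matrices $U$ and $U'$ have absolute row and column sums at most $C$.*

*(ii) If $M$ is large and $\sigma$ is then small, the policy is feasible, and $\operatorname{osc}X_t=\max_kX_t(k)-\min_kX_t(k)$ is bounded.*

*Proof.* (i) Within lap $n$,
$$\tilde I_{i,t}=-\gamma_i(\Gamma X_{nD})(k_{i,t})-\sigma\zeta_{i,t}-\gamma_i\sum_{nD<t'<t}\ \sum_{j\in\mathcal V_0}\Gamma(k_{i,t}-k_{j,t'})\,\tilde I_{j,t'}.$$
For each $i$, the index $k_{i,t}$ runs once through $\mathbb Z_D$. The matrix in the last term therefore has absolute row and column sums at most $C\gamma$. Solving by a Neumann series and summing over ports gives (11).

(ii) In this part, $C$ does not depend on $M$. For each coordinate, the product of the diagonal entries of the $\mathsf T_t$ over a lap is at least $1-3\gamma\ge1/2$. Each row is updated during the lap, and its off-diagonal entries are then at least $M\sigma/(CD)$. So every entry of the product of the $\mathsf T_t$ over a lap is at least $M\sigma/(CD)$.

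A stochastic matrix with this property contracts oscillations by the factor $1-M\sigma/C$. By (11), the noise of a lap adds at most $C\sigma$. Hence $\operatorname{osc}X_{nD}\le C/M$.

The solution in (i) now gives $|\tilde I_{i,t}|\le C\sqrt\sigma$. Thus $\operatorname{osc}X_t\le C/M+C\sqrt\sigma$ for all $t$. By Lemma B.1, $|x_{e,t}|$ obeys the same bound. Choose $M$, and then $\sigma_0$, so that $\lambda$ and $u$ stay within $\delta$ of $\bar\lambda$ and $\bar u$. $\square$

From now on, $M$ is fixed.

**Lemma B.3.** *(i) If $f$ has zero sum, then $\mathbb E\langle f,X_t\rangle^2\le C\sigma^{3/2}\langle f,\Gamma^+f\rangle$. In particular, $\|\langle f,X_t\rangle\|_2\le C\sigma^{1/2}|f|$.*

*(ii) Every linear function $Z$ of the noise satisfies $\|Z\|_{16}\le C\|Z\|_2$.*

*(iii) If $Z$ is slow and $F$ is fast, then*
$$\|Z\|_2\le C\sigma^{3/4},\qquad|\mathbb EZ^3|\le C\sigma^{5/2},\qquad\|F\|_2\le C\sigma,\qquad|\mathbb EZF|\le C\sigma^2.$$

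*Proof.* (i) Put $f'=\sum_i\gamma_if(k_{i,t})\mathbf 1_{k_{i,t}}$ and $\beta=\sum_i\gamma_if(k_{i,t})^2$. The vector $\mathsf T_t^\top f=f-\Gamma f'$ has zero sum. By Cauchy–Schwarz, $\langle f',\Gamma f'\rangle\le3\gamma\beta\le\beta$. Therefore
$$\langle\mathsf T_t^\top f,\Gamma^+\mathsf T_t^\top f\rangle=\langle f,\Gamma^+f\rangle-2\beta+\langle f',\Gamma f'\rangle\le\langle f,\Gamma^+f\rangle-\beta.$$
The noise term in (8) is independent of $X_{t-1}$. It adds at most $C\sigma^2\sum_{i\in\mathcal V_0}f(k_{i,t})^2\le C\sigma^{3/2}\beta$ to the variance of $\langle f,X_t\rangle$. Induction on $t$ proves the first bound. Lemma A.1(iii) gives the second.

(ii) Write $Z=\sum_tZ_t$, where $Z_t$ is linear in $\xi_t$. All norms on this finite-dimensional space are equivalent, so $\|Z_t\|_\infty\le C\|Z_t\|_2$. Hoeffding's inequality gives $\mathbb P(|Z|>x\|Z\|_2)\le2e^{-x^2/C}$, which implies the claim.

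(iii) Apply (i) to $f=\nabla\mathbf 1_k$ and $f=\Gamma\mathbf 1_k$, and use $\nabla^\top\Gamma^+\nabla\preceq\Lambda$. This gives the first bound. In particular, $\|y_{i,t}\|_2\le C\sigma^{5/4}$, and the third bound follows from (6).

Products of stochastic matrices have entries in $[0,1]$. By (8), each period's contribution $Z_t$ to a slow variable therefore satisfies $|Z_t|\le C\sigma$. Thus $|\mathbb EZ^3|=|\sum_t\mathbb EZ_t^3|\le C\sigma\,\mathbb EZ^2$, which is the second bound. Likewise $|\mathbb EZ\sigma\xi_{e,t}|\le C\sigma^2$. Cauchy–Schwarz gives $|\mathbb EZy_{i,t}|\le C\sigma^2$. With (6), these two estimates prove the last bound. $\square$

## C Proofs of Main Results

### C.1 The Loss Identity

Let $B_e(\lambda)=R_e(\bar\lambda_e)+w_e(\lambda-\bar\lambda_e)-R_e(\lambda)\ge0$. Define the loss in period $t$ by
$$\mathcal L_t=\sum_e\big(B_e(\lambda_{e,t})+\tilde c_eu_{e,t}\big)+\sum_i\tilde G_i(I_{i,t}).$$
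Let $\Xi_T=1+\sum_i|I_{i,T}|+\sum_e\sum_{l<L_e}|S_{e,T-l}|$. A *boundary term* is a quantity bounded in absolute value by $C_*\Xi_T$.

By (1) and (2), $\sum_{t\le T}\sum_ew_eS_{e,t}$ equals $\mu\sum_{t\le T}(N-\sum_iI_{i,t})$ plus a boundary term. Assumption 2 gives $\Pi=\sum_e(R_e(\bar\lambda_e)-w_e\bar\lambda_e)+\mu N$. Substituting $\lambda=S-\sigma\xi-u$, we find that every policy of finite value satisfies
$$\Big|J_T(\pi)-T\Pi+\sum_{t\le T}\mathbb E\mathcal L_t\Big|\le C_*\mathbb E\,\Xi_T.\tag{12}$$

### C.2 The Profit of the Cotangent Policy

**Lemma C.1.** *Every limit point of $J_T(\pi^c)/T$ equals $\Pi-K_1\sigma-K_2\sigma^{3/2}+O(\sigma^2)$. For $e\notin\mathcal E_0$, every limit point of $T^{-1}\sum_{t\le T}\mathbb E(\lambda_{e,t}^c-\bar\lambda_e)^2$ equals $s_e^2K_2\sigma^{3/2}/(2A)+O(\sigma^2)$.*

*Proof.* Put $V_n=\mathbb E|\Gamma X_{nD}|^2/D$. We have $|W_t|=|\Lambda X_t|$ and
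$$0\le|\Gamma X_t|^2-|\Lambda X_t|^2\le2m\langle X_t,\Gamma X_t\rangle.$$
Applying Lemma B.3(i) to the eigenvectors of $\Gamma$ gives $\mathbb E\langle X_t,\Gamma X_t\rangle\le CD\sigma^{3/2}$. Hence $\mathbb E|W_{nD}|^2/D=V_n+O(\sigma^2)$.

Adding a fast variable to a slow one changes its second moment by $O(\sigma^2)$. So (9) gives, for every port $i$,
$$\frac1D\sum_{t\in\text{lap }n}\mathbb E\,\eta_{t-1}(k_{i,t})^2=V_n+O(\sigma^2),\qquad\frac1D\sum_{t\in\text{lap }n}\mathbb E\,W_{t-1}(k_{i,t})^2=V_n+O(\sigma^2).\tag{13}$$

The entries of $\Gamma-\Lambda$ are $O(\sqrt\sigma)$, and $\mathbb Ey_{i,t}^2=O(\sigma^{5/2})$. By (8), therefore,
$$\mathbb E\langle X_t,\Gamma X_t\rangle-\mathbb E\langle X_{t-1},\Gamma X_{t-1}\rangle=-2\sum_i\gamma_i\,\mathbb E\,\eta_{t-1}(k_{i,t})^2+\sigma^2\nu+O(\sigma^{5/2}).$$
The left side telescopes to a bounded quantity. By (13), every limit point of the averages of the $V_n$ is
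$$\frac{\sigma^2\nu}{2\gamma}+O(\sigma^2)=\frac{K_2}{2A}\sigma^{3/2}+O(\sigma^2).\tag{14}$$

For $e\notin\mathcal E_0$, the difference $\lambda_{e,t}^c-\bar\lambda_e$ is the sum of $s_eW_{t-1}(k_{e^-,t})$, a fast term and a constant of size $O(\sigma)$. Its second moment is $s_e^2\,\mathbb EW_{t-1}(k_{e^-,t})^2+O(\sigma^2)$. With (13) and (14), this proves the second claim. Its third absolute moment is $O(\sigma^{9/4})$, so
$$\mathbb EB_e(\lambda_{e,t}^c)=a_es_e^2\,\mathbb EW_{t-1}(k_{e^-,t})^2+O(\sigma^2).$$

At a deficit port, $\mathbb E\tilde G_i(I_{i,t})=\sigma\,\mathbb Eg_i(z_i+y_{i,t}/\sigma)$. The function $g_i$ is Lipschitz, and it is $C^4$ near $z_i$. Hence, for all real $x$,
$$g_i(z_i+x)=g_i(z_i)+q_ix^2+\tfrac16g_i'''(z_i)x^3+O(x^4).$$
Lemma B.3 gives $\mathbb Ey_{i,t}^3=O(\sigma^4)$ and $\mathbb Ey_{i,t}^4=O(\sigma^5)$. Therefore
$$\mathbb E\tilde G_i(I_{i,t})=\sigma g_i(z_i)+\frac{q_i\gamma_i^2}\sigma\,\mathbb E\,\eta_{t-1}(k_{i,t})^2+O(\sigma^2).$$

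All other terms of $\mathcal L_t$ vanish. Both $\sum_{e\notin\mathcal E_0}a_es_e^2$ and $\sum_{i\in\mathcal V_0}q_i\gamma_i^2/\sigma$ equal $A$. So the average loss in lap $n$ is $K_1\sigma+2AV_n+O(\sigma^2)$. Since $\Xi_T$ is bounded under $\pi^c$, (12) and (14) complete the proof. $\square$

### C.3 Proofs of Theorems 1 and 2 and Proposition 1

*Proof of Theorem 2.* Throughout, $X$, $W$, $\eta$ and $y$ are the processes of Appendix B. They depend on the noise and not on $\pi$.

*Step 1: Container values.* For an integer $\tau=nD+k$ with $0\le k<D$, put
$$P(\tau)=-\frac{2A}\gamma(\mathsf HX_{nD})(k).$$
Lemma B.2(ii) gives $|P(\tau)|\le C_*$, and Lemma B.3(i) gives $\|P(\tau)\|_2\le C$.

Apply $\mathsf H$ to (11) and use $\mathsf H\Gamma X=W+m\mathsf HX$. By Lemma B.3(i), both $m(\mathsf HX_{nD})(k)$ and $\gamma(\mathsf HU\Gamma X_{nD})(k)$ are $O_2(\sigma)$. Hence, for $n\ge0$,
$$P(\tau+D)-P(\tau)=2AW_{nD}(k)-\frac{2A\sigma}\gamma(\mathsf HU'\boldsymbol\zeta_n)(k)+O_2(\sigma).\tag{15}$$
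In particular, this increment is $O_2(\sigma^{1/2})$. For $n<0$ it is zero.

If $k<D-1$, then $P(\tau)-P(\tau+1)=(2A/\gamma)(\Lambda X_{nD})(k)$. If $k=D-1$, there is one additional increment of the form (15). Since $((\Gamma-\Lambda)X_{nD})(k)=O_2(\sigma)$, in both cases
$$P(\tau)-P(\tau+1)=\frac{2A}\gamma\eta_{nD}(k)+O_2(\sigma^{1/2}).\tag{16}$$

*Step 2: Making the increments small on every path.* Let $\operatorname{dist}$ be the distance in the graph on $\mathbb Z$ with edges $\{\tau,\tau+1\}$ and $\{\tau,\tau+D\}$. For a small constant $\varepsilon>0$, fixed below, put
$$\hat P(\tau)=\inf_{\tau'}\{P(\tau')+\varepsilon\operatorname{dist}(\tau,\tau')\}.$$
Then $\hat P$ is bounded and changes by at most $\varepsilon$ along each edge.

At most $4p$ integers lie at distance $p\ge1$ from $\tau$. For each such $\tau'$, Step 1 and Lemma B.3(ii) give
$$\|P(\tau)-P(\tau')\|_{16}\le C\min\{1,p\sigma^{1/4}\}\le C\sigma^{1/8}\sqrt p.$$
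Using $((x-a)^+)^2\le x^{16}/a^{14}$ for $a>0$, we obtain
$$\mathbb E(P(\tau)-\hat P(\tau))^2\le\sum_{p\ge1}4p\,\frac{C\sigma^2p^8}{(\varepsilon p)^{14}}\le C\sigma^2.$$
Thus (15) and (16) also hold for $\hat P$.

*Step 3: Multipliers.* Let $\hat P(\tau;x)$, for real $x$, be the linear interpolation of the sequence $j\mapsto\hat P(\tau+jD)$. With $\alpha_i$ from Lemma A.2, define
$$\psi_{i,t}=\hat P(t-\phi_i;\alpha_i),\qquad\Theta_{e,t}=\psi_{e^-,t}-\psi_{e^+,t+L_e},\qquad\theta_{i,t}=\psi_{i,t}-\psi_{i,t+1}.$$
For $\tau=t-\phi_{e^-}$, we have $\Theta_{e,t}=\hat P(\tau;\alpha_{e^-})-\hat P(\tau;\alpha_{e^-}+\omega_e)$. Therefore, on every path,
$$\Theta_{e,t}=0\ \text{ for }e\in\mathcal E_0,\qquad|\Theta_{e,t}|\le\varepsilon|\omega_e|,\qquad|\theta_{i,t}|\le\varepsilon.\tag{17}$$

Let $\bar\Theta_{e,t}$ and $\bar\theta_{i,t}$ be the conditional expectations given $\mathcal F_{t-1}$. The variable $-\Theta_{e,t}$ is a combination of the increments $\hat P(\tau+(j+1)D)-\hat P(\tau+jD)$ with $2\le j\le C$. Its weights are bounded and sum to $\omega_e$.

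Write $\tau=nD+k$. Then $t<(n+2)D$, so the noise terms in (15) for these increments have conditional mean zero. By (9) and Lemma A.2,
$$\bar\Theta_{e,t}=-2a_es_eW_{t-1}(k_{e^-,t})+O_2(\sigma)\qquad(e\notin\mathcal E_0).$$
Similarly, $\theta_{i,t}$ is a convex combination of differences of the form (16). By (9),
$$\bar\theta_{i,t}=\frac{2A}\gamma\eta_{t-1}(k_{i,t})+O_2(\sigma^{1/2}).$$

Lemmas B.1 and B.3 give $B_e'(\lambda_{e,t}^c)=2a_es_eW_{t-1}(k_{e^-,t})+O_2(\sigma)$ off $\mathcal E_0$, and $B_e'(\lambda_{e,t}^c)=0$ on $\mathcal E_0$. Also $A/\gamma=q_i\gamma_i/\sigma$ for $i\in\mathcal V_0$. Hence, for all lanes and all deficit ports,
$$B_e'(\lambda_{e,t}^c)+\bar\Theta_{e,t}=O_2(\sigma),\qquad\frac{2q_iy_{i,t}}\sigma+\bar\theta_{i,t}=O_2(\sigma^{1/2}).\tag{18}$$
Since $|\bar\theta_{i,t}|\le\varepsilon$, we have $\bar\theta_{i,t}^4\le C(y_{i,t}/\sigma)^4+C(2q_iy_{i,t}/\sigma+\bar\theta_{i,t})^2$. So $\mathbb E\bar\theta_{i,t}^4\le C\sigma$.

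*Step 4: Comparison in one period.* For any policy of finite value, put
$$\mathcal M_t=\mathcal L_t+\sum_e\Theta_{e,t}S_{e,t}+\sum_i\theta_{i,t}I_{i,t}.$$
Multiplying (1) by $\psi_{i,t}$ and summing shows that $\sum_{t\le T}(\mathcal M_t-\mathcal L_t)$ is a boundary term. This identity holds path by path, so it does not matter that $\psi$ depends on future noise. Thus (12) holds with $\mathcal M_t$ in place of $\mathcal L_t$.

At a deficit port, write $I_{i,t}=Y_{i,t}-\sigma\zeta_{i,t}-\sum_{e^-=i}u_{e,t}$, where $Y_{i,t}$ is $\mathcal F_{t-1}$-measurable. Require $\varepsilon(1+\max_e|\omega_e|)\le\delta$. Then (17) and Assumption 2 have two consequences.

- At a surplus port, the terms $\tilde G_i(I_{i,t})+\theta_{i,t}I_{i,t}$ and $(\tilde c_e+\Theta_{e,t})u_{e,t}$ are nonnegative.
- At a deficit port, a unit of $u_{e,t}$ lowers $\tilde G_i(I_{i,t})+\theta_{i,t}I_{i,t}$ by at most $h_i+\mu+\varepsilon$. This is no more than its cost $\tilde c_e+\Theta_{e,t}$.

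Dropping these nonnegative contributions and conditioning on $\mathcal F_{t-1}$ gives
$$\mathbb E\mathcal M_t\ge\kappa_t+\sum_e\mathbb E\big[B_e(\lambda_{e,t})+\bar\Theta_{e,t}\lambda_{e,t}\big]+\sum_{i\in\mathcal V_0}\mathbb E\big[\sigma g_i(Y_{i,t}/\sigma)+\bar\theta_{i,t}Y_{i,t}\big].\tag{19}$$
Here $\kappa_t=\sigma\,\mathbb E[\sum_e\Theta_{e,t}\xi_{e,t}-\sum_{i\in\mathcal V_0}\theta_{i,t}\zeta_{i,t}]$ does not depend on the policy. After its start-up periods, $\pi^c$ attains equality in (19), with $Y_{i,t}=\sigma z_i+y_{i,t}$.

We now compare the terms of (19) under $\pi$ and $\pi^c$. Since $B_e''\ge\delta$,
$$B_e(\lambda)+\bar\Theta\lambda-B_e(\lambda^c)-\bar\Theta\lambda^c\ge\frac\delta4(\lambda-\lambda^c)^2-\frac1\delta\big(B_e'(\lambda^c)+\bar\Theta\big)^2.$$
By (18), the last term has expectation $O(\sigma^2)$.

For the ports, take $\varepsilon$ small enough that, for $|\theta|\le\varepsilon$, the convex function $\Phi(x)=g_i(z_i+x)+\theta x$ has a minimizer $x_\theta=-\theta/(2q_i)+O(\theta^2)$ in $[-\delta/2,\delta/2]$. Assumption 3 permits this. The function $\Phi$ is smooth near $x_\theta$ and Lipschitz everywhere. So, for all $x$,
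$$\Phi(x)-\min\Phi\le C(x-x_\theta)^2\le C\big[(2q_ix+\theta)^2+\theta^4\big].$$
Take $x=y_{i,t}/\sigma$ and $\theta=\bar\theta_{i,t}$. By Step 3, the right side has expectation $O(\sigma)$. After multiplying by $\sigma$, we see that no policy improves a port term of (19) by more than $C\sigma^2$.

Consequently, after the start-up periods,
$$\mathbb E\mathcal M_t(\pi)\ge\mathbb E\mathcal M_t(\pi^c)+\frac\delta4\sum_e\mathbb E(\lambda_{e,t}-\lambda_{e,t}^c)^2-C\sigma^2.\tag{20}$$

*Step 5: The end of the horizon.* Pricing decisions are bounded, and $J_T(\pi^c)\ge-C_*T$. So the theorem is immediate unless $J_T(\pi)\ge-C_*T$. In that case $\sum_{t\le T}\mathbb E\,\Xi_t\le C_*T$, because $c_e$, $h_i$ and $b_i$ are positive.

Hence some $T'\in(T-\sqrt T,T]$ has $\mathbb E\,\Xi_{T'}\le C_*\sqrt T$. Apply (12), with $\mathcal M_t$, to both policies at horizon $T'$, and sum (20). In the remaining periods, $\pi$ earns at most $C_*\sqrt T$ and $\pi^c$ earns at least $-C_*\sqrt T$. The squared pricing differences in those periods total at most $C_*\sqrt T$. This proves the theorem. $\square$

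*Proof of Theorem 1.* Lemma B.2 gives feasibility, and Lemma C.1 gives the profit of $\pi^c$. Theorem 2 gives $0\le J_T^*-J_T(\pi^c)\le C\sigma^2T+C_*\sqrt T$. $\square$

*Proof of Proposition 1.* By Theorem 2, the time average of $\mathbb E(\lambda_{e,t}-\lambda_{e,t}^c)^2$ is $O(\sigma^2)$ for large $T$. The claim follows from Lemma C.1 and the Cauchy–Schwarz inequality. $\square$

### C.4 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* By (7), the variables $\hat I$ satisfy (1) and (2) with transit time 1 and fleet $2\bar\lambda_1$. The approximate model is thus an exact model with $L=1$. It has $\mu=0$ and $K_2>0$, so our results apply to it.

Choose $T'$ for this model as in Step 5. Let $\mathrm{Av}$ denote the expectation averaged over $L<t\le T'$, for large $T$.

By Lemmas B.3 and C.1, $\mathrm{Av}(\lambda_1^c-\bar\lambda_1)^2\ge\sigma^{3/2}/C$ and $\mathrm{Av}(\lambda_1^c-\bar\lambda_1)^4\le C\sigma^3$. Hölder's inequality gives $\mathrm{Av}|\lambda_1^c-\bar\lambda_1|\ge\sigma^{3/4}/C$.

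Under $\pi_T$, Theorem 2 gives $\mathrm{Av}|\lambda_1-\lambda_1^c|\le C\sigma$. Theorem 1 and (12) give $\mathrm{Av}(|\hat I_1|+|\hat I_2|+u_1)\le C\sigma$. Hence $\mathrm{Av}|S_1-\bar\lambda_1|\ge\sigma^{3/4}/C$.

In the approximate model, (1) and (2) imply
$$(S_{1,t}-\bar\lambda_1)+(S_{1,t-1}-\bar\lambda_1)=-\hat I_{1,t}-\hat I_{2,t-1}.$$
For $i=2$, the sum in (7) has an odd number of terms. Group all but one of them in consecutive pairs. This gives $\mathrm{Av}|I_2|\ge\sigma^{3/4}/C-CL\sigma$.

Revenues and repositioning costs are the same in both models. Since $\mu=0$, (12) bounds their expected net total through $T'$ by $T'\Pi+C_*\sqrt T$. Subtracting the true cost $G_2(I_{2,t})\ge\delta|I_{2,t}|$ yields
$$\limsup_TJ_T(\pi_T)/T\le\Pi-\sigma^{3/4}/C+CL\sigma.$$
Theorem 1, applied to the exact model, gives $\liminf_TJ_T^*/T\ge\Pi-C\sigma$. The claim follows when $L\sigma^{1/4}$ is small enough. $\square$

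*Proof of Proposition 3.* Identity (12) holds with $\Pi-G_j(\bar I_j)$ in place of $\Pi$, and every $\tilde G_i$ is nonnegative. The argument for (19), with zero multipliers, gives $\mathbb E\mathcal L_t\ge\sigma\sum_{i\in\mathcal V_0\setminus\{j\}}\min g_i$ for every policy. Step 5 turns this into the upper bound on profit.

For the lower bound, let $z_i$ minimize $g_i$. Take nominal loads $\bar S$, and nominal inventories as in Section 4.1 at ports other than $j$. Place the remaining containers at $j$. Let port $j$ always choose $\bar\lambda$ and $\bar u$. Let the other ports follow Section 4.2 with $s=0$ and $y=0$.

Load deviations then receive inputs of size $O(\sigma)$, split equally at ports other than $j$, and are absorbed at $j$. Since $j$ is reachable from every port, they remain $O(\sigma)$ on every path. So the policy is feasible for small $\sigma$, and $B_e(\lambda_{e,t})=O(\sigma^2)$.

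By (2), $I_{j,t}=\bar I_j+O(\sigma)$. This has the sign of $\bar I_j$, so $\tilde G_j(I_{j,t})=0$. Every other deficit port loses exactly $\sigma\min g_i$ in expectation, and the remaining terms of $\mathcal L_t$ vanish. $\square$
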